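# Tail Probabilities of the Empirical Likelihood Test for Complete Independence of High Dimensional Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood test of Qi and Zhou treats the squared sample correlation coefficients of $p$ variables, computed from $n$ observations, as an independent sample. We ask how far into the tail the resulting statistic $\ell_n$ keeps the exponent of a log-likelihood ratio, $\log P(\ell_n\ge x^2)\sim-x^2/2$. For normal data and $p=o(n^2)$ we find the exact exponent of this null probability at all levels $x\to\infty$ with $x=O(p)$. When $\sqrt n\ll p\ll n^2$, the nominal exponent is correct up to $x=\frac32(np/2)^{1/3}$ and wrong beyond, where a spurious common factor is the cheaper way to a rejection. At levels $x$ of order $p$, the speed changes from $p^2$ to $p\sqrt n$ as $p$ passes $\sqrt n$, and we obtain the rate in the critical window too. For the rescaled statistic and $p=o(n)$, the nominal exponent fails much earlier, exactly at $x^2=\sqrt6\,p$.

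**Keywords:** Empirical likelihood; complete independence test; high dimension; moderate deviations; large deviations

## 1. Introduction

Tests on high dimensional data often return very small p-values. These are read from a limit law, at points far outside the range in which weak convergence is informative. For a likelihood ratio statistic this practice has some support, because its exponential rate of decay usually persists deep into the tail. Empirical likelihood for independent observations inherits large deviation properties from Sanov's theorem; see Kitamura [11] and Owen [15]. We study what remains of this when empirical likelihood is applied to sample correlation coefficients, which are only pairwise independent.

Let $r_{ij}$ be the Pearson correlation coefficients of a sample of size $n$ from a $p$-dimensional normal distribution, and let $H_0$ state that the $p$ components are independent. Put
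$$m=n-1,\quad N=\frac{p(p-1)}2,\quad z_{ij}=\sqrt m\,r_{ij},\quad y_{ij}=z_{ij}^2,\quad D=\sum_{i<j}(y_{ij}-1).$$
Schott's statistic [17] is $t^*_{np}=D/\sqrt{2N(n-2)/(n+1)}$. Chang and Qi [2] prove that it is asymptotically standard normal under $H_0$ whenever $n,p\to\infty$. Chen and Shao [5] treat non-normal data, and Chen, Pan and Wang [4] and Heiny, Hu and Seo [8] find its limit laws under heavy tails.

Qi and Zhou [16] apply a one-sided empirical likelihood to the $y_{ij}$. In dual form, their statistic is
$$\ell_n=2\sup_{\lambda\ge0}F_n(\lambda),\qquad F_n(\lambda)=\sum_{i<j}f_\lambda(z_{ij}),\qquad f_\lambda(z)=\log\{1+\lambda(z^2-1)\},$$
where the logarithm of a nonpositive number is $-\infty$. They also propose the rescaled statistic
$$\bar\ell_n=\frac{2(n-1)(n+1)}{3(p-1)(p+4)}\,\ell_n\sum_{i<j}r_{ij}^4=(1+o(1))\,\frac{\ell_n}{3N}\sum_{i<j}y_{ij}^2 .$$
They show that both converge in distribution to $Z^2I(Z>0)$, where $Z$ is standard normal with distribution function $\Phi$. An observed value $x^2$ therefore receives the p-value $1-\Phi(x)$.

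These results concern the centre of the distribution. In the tail, Jiang and Wang [9] prove moderate deviation principles for the classical likelihood ratio tests, which need $p<n$. Augeri [1] shows that outlying eigenvalues govern the large deviations of traces of powers of random matrices. Deka, Luo and Wu [7] study exponential decay rates for the number of $r_{ij}$ above a threshold. We know of no tail result for $\ell_n$ or $\bar\ell_n$.

In this paper we find the tail exponents of $\ell_n$ and $\bar\ell_n$, with exact constants, and the moderate deviation exponent of $t^*_{np}$. The transition in Theorem 1 is of the type found by Nagaev [14] for sums with stretched exponential tails, and described for Gaussian matrix ensembles by Valov, Meerson and Sasorov [18]. We expose the correlation matrix row by row, as Schott does. The separation of a low rank part follows an idea used in [1] and by Chatterjee and Varadhan [3].

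Section 2 states the results, Section 3 compares the tests, and Section 4 contains the proofs.

## 2. Main Results

Throughout, the data are normal, $H_0$ holds, and $p=p_n\to\infty$ as $n\to\infty$. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

### 2.1. Moderate deviations

Define
$$I_n(x)=\min_{0\le s\le x}\Big\{\frac{(x-s)^2}2+\sqrt{\frac{nps}2}\Big\}.$$

**Theorem 1.** *Assume $p=o(n^2)$, $x=x_n\to\infty$ and $x=o(p)$. Then*
$$-\log P(\ell_n\ge x^2)\sim-\log P(t^*_{np}\ge x)\sim I_n(x).$$

**Remark.** The first term in $I_n$ is the usual Gaussian cost. The second is the cost $np\rho/2$ of a sample that, up to the signs of the variables, looks equicorrelated with coefficient $\rho=\sqrt{2s/(np)}$. Equicorrelation is the alternative used in the simulations of [16]. Here it arises by chance under $H_0$.

### 2.2. Large deviations

When $x$ is of order $p$, the statistic $\ell_n$ is no longer approximately a function of $D$. For a probability measure $\mu$ on $\mathbb R$ with finite variance, put
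$$\mathcal L(\mu)=\sup_{\lambda\ge0}\int f_\lambda\,d\mu,\qquad \Psi(\theta)=\mathcal L(N(\theta,1))=\max_{0\le\lambda\le1}Ef_\lambda(\theta+Z).$$
The function $\Psi$ is continuous, since $|f_\lambda(z)|\le|\log z^2|$ for $\lambda\le1$. It increases strictly from $0$ to $\infty$ on $[0,\infty)$, since $(\theta+Z)^2$ increases stochastically and the maximizer is positive for $\theta>0$.

Let $H(\cdot\,|\,\cdot)$ denote relative entropy. For $\kappa\ge0$ define
$$V_\kappa(\theta)=\int_0^\theta\frac{u\,du}{1+\kappa u},$$
$$J_\kappa(t)=\inf\Big\{H\big(\mu\,|\,N(\theta,1)\big)+V_\kappa(\theta):\ \theta=\int z\,d\mu\ge0,\ \mathcal L(\mu)>t\Big\}.$$

**Theorem 2.** *Fix $t>0$.*

*(i) If $p/\sqrt n\to\infty$, then $-\log P(\ell_n\ge2Nt)\sim\frac12\,p\sqrt n\;\Psi^{-1}(t)$.*

*(ii) If $p/\sqrt n\to\kappa\in[0,\infty)$, then $-N^{-1}\log P(\ell_n\ge2Nt)\to J_\kappa(t)$.*

For $\kappa=0$ the rate reduces to $\inf\{H(\mu\,|\,N(0,1)):\mathcal L(\mu)>t\}$, the Sanov expression for independent observations. In case (i), not even the speed $N$ survives.

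### 2.3. The rescaled statistic

**Theorem 3.** *Assume $p=o(n)$ and fix $v>0$. Then*
$$-\log P(\bar\ell_n\ge vp)\sim\frac p2\,\min_{s\ge0}\Big\{s+\frac{3v}{3+2s^2}\Big\}.$$

Here $s$ describes a single coefficient $y_{ij}\approx sp$, which inflates the rescaling factor.

## 3. Comparison of the Tests

Call a statistic *calibrated at* $x=x_n\to\infty$ if the logarithm of its null probability of reaching $x^2$ is asymptotic to $\log(1-\Phi(x))\sim-x^2/2$. Put $x_c=\frac32(np/2)^{1/3}$.

**Corollary.**

*(a) If $p/\sqrt n\to\infty$, $p=o(n^2)$ and $x=O(p)$, then $\ell_n$ is calibrated at $x$ if and only if $\limsup x/x_c\le1$.*

*(b) If $p=O(\sqrt n)$, then $\ell_n$ is calibrated at every $x=o(p)$, but not at $x^2=2Nt$ with $t>1.15$.*

*(c) If $p=o(n)$, then $\bar\ell_n$ is calibrated at $x^2=vp$ if and only if $v\le\sqrt6$.*

The rescaling was introduced to gain power. For $p=o(n)$, it also shortens the calibrated range of the statistic from order $\min\{p^2,(np)^{2/3}\}$ to order $p$. For example, the value $10p$ receives a nominal p-value with logarithm about $-5p$. This is correct for $\ell_n$, but for $\bar\ell_n$ the true logarithm is about $-2.2p$.

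These statements concern logarithms of probabilities under normality. We make no claim about relative errors or about other distributions.

## 4. Proofs

Inequalities are asserted for large $n$, and we pass to subsequences freely. The letters $c,C$ denote positive constants that may depend on fixed parameters. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Under $H_0$ we may write $r_{ij}=\langle u_i,u_j\rangle$, where $u_1,\dots,u_p$ are independent and uniform on the unit sphere of $\mathbb R^m$. Put $M=\sum_iu_iu_i^T$.

If $g$ is standard normal in $\mathbb R^q$ and $w=g/|g|$, then $E(\langle g,Ag\rangle\,|\,w)=q\langle w,Aw\rangle$. For symmetric $A$ with $I-2A$ positive definite, Jensen's inequality gives
$$Ee^{q\langle w,Aw\rangle}\le\det(I-2A)^{-1/2}.\tag{1}$$

For a fixed orthogonal projection $\Pi$ of rank $k$, put $\Pi^\perp=I-\Pi$ and write
$$u_i=a_i+c_iw_i,\qquad a_i=\Pi u_i,\qquad c_i=\sqrt{1-|a_i|^2},\qquad T_\Pi=\sum_i|a_i|^2=\operatorname{tr}(\Pi M).\tag{2}$$
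The $w_i$ are independent uniform unit vectors in dimension $q=m-k$, independent of the $a_i$. By (1),
$$Ee^{\gamma mT_\Pi/2}\le(1-\gamma)^{-kp/2},\qquad0<\gamma<1.\tag{3}$$
Take $k=1$, $\gamma=1/2$ and a $1/4$-net of the sphere. This gives
$$P(\|M\|\ge L)\le9^m2^{p/2}e^{-mL/8}\le e^{-mL/16}\quad\text{for }L\ge40(1+p/m).\tag{4}$$

For a unit vector $e$, the density of $\langle u_1,e\rangle$ at $\alpha$ is of order $\sqrt m(1-\alpha^2)^{(m-3)/2}$. Hence, if $\rho\to0$ and $m\rho\to\infty$,
$$-\log P\big(\sqrt\rho\le|\langle u_1,e\rangle|\le\sqrt\rho+m^{-1/2}\big)\sim m\rho/2.\tag{5}$$
We also use the standard entropy inequality
$$Q(\mathcal A)\log\frac1{P(\mathcal A)}\le H(Q\,|\,P)+\log2.\tag{6}$$

**Lemma 1.** *Let $w_1,\dots,w_p$ be independent uniform unit vectors in $\mathbb R^q$, with $q\ge4$, and let $c_i\in[0,1]$ be constants. Put*
$$\zeta_{ij}=\sqrt q\,c_ic_j\langle w_i,w_j\rangle,\qquad B=\sum_ic_i^2w_iw_i^T,\qquad D'=\sum_{i<j}(\zeta_{ij}^2-c_i^2c_j^2).$$
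*For $a,L>0$, 1-Lipschitz functions $\psi_{ij}$, and $0<2\lambda L<1$,*
$$P\Big(\sum_{i<j}\{\psi_{ij}(\zeta_{ij})-E\psi_{ij}(\zeta_{ij})\}\ge a,\ \|B\|\le L\Big)\le e^{-a^2/(4NL)},\tag{7}$$
$$P(D'\ge a,\ \|B\|\le L)\le\exp\Big\{-\lambda a+\frac{\lambda^2(N+2pa/q)}{1-2\lambda L}\Big\}.\tag{8}$$

*Proof.* Let $B_j$ and $D'_j$ be formed from the first $j$ vectors. Then $\|B_j\|$ is nondecreasing in $j$.

Given these vectors, the sum $\sum_{i\le j}\psi_{i,j+1}(\zeta_{i,j+1})$ has conditional mean equal to its unconditional mean. As a function of $w_{j+1}$, it has Lipschitz constant at most $(qj\|B_j\|)^{1/2}$. A centred 1-Lipschitz function on the sphere has moment generating function at most $e^{\lambda^2/q}$ [12]. Multiply each centred row by $I(\|B_j\|\le L)$, iterate, and apply Markov's inequality. This proves (7).

For (8), put $A_j=\sum_{i\le j}c_i^2(w_iw_i^T-I/q)$. This matrix has trace zero and largest eigenvalue at most $\|B_j\|$. Moreover,
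$$D'_{j+1}-D'_j=c_{j+1}^2\,q\langle w_{j+1},A_jw_{j+1}\rangle,\qquad \|A_j\|_F^2=\Big(1-\frac1q\Big)\sum_{i\le j}c_i^4+\frac{2D'_j}q.\tag{9}$$
Since $-\frac12\log(1-2u)-u\le u^2/(1-2u_+)$, inequality (1) shows that on $\{\|B_j\|\le L\}$,
$$E\big(e^{\lambda(D'_{j+1}-D'_j)}\,\big|\,w_1,\dots,w_j\big)\le\exp\Big\{\frac{\lambda^2\|A_j\|_F^2}{1-2\lambda L}\Big\}.\tag{10}$$
Stop at the first $j$ with $D'_j\ge a$ or $\|B_j\|>L$. Before that time $\|A_j\|_F^2\le j+2a/q$, and (8) follows from Markov's inequality. ∎

Put $\nu_n=\min(p^2,p\sqrt n)$.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and a bounded Lipschitz function $\psi$. Then*
$$P\Big(\Big|N^{-1}\sum_{i<j}\psi(z_{ij})-E\psi(Z)\Big|>\varepsilon\Big)\le e^{-c\nu_n}.\tag{11}$$
*If $0<x=o(p)$, then outside an event of probability at most $e^{-c\nu_n}$, the inequality $\ell_n\ge x^2$ implies $D\ge(1-\varepsilon)xp$.*

*Proof.* We have $E\psi(z_{12})\to E\psi(Z)$. So (11) follows from (4) and (7) with $c_i=1$ and $L=40(1+p/\sqrt m)$.

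For a large constant $K$, (11) gives $\sum_{i<j}\{\min(y_{ij}-1,K)\}^2\ge(2-\varepsilon)N$ outside such an event. The function $u-\log(1+u)$ increases for $u\ge0$ and is asymptotic to $u^2/2$ at zero. Therefore
$$F_n(\lambda)\le\lambda D-(1-\varepsilon)\lambda^2p^2/2,\qquad0\le\lambda\le2x/p.$$
If $D<(1-\varepsilon)xp$, then $F_n\le(1-\varepsilon)x^2/2$ on this interval and $F_n(2x/p)\le0$. By concavity, $\ell_n<x^2$. ∎

**Lemma 3.** *Fix $K,\eta>0$, and suppose $\Lambda/(1+p/m)\to\infty$. There are a constant $k$ and a nonrandom family of at most $e^{Cm}$ projections of rank $k$ with the following property. Outside an event of probability at most $e^{-Km\Lambda}$, some member $\Pi$ satisfies*
$$\|\Pi^\perp M\Pi^\perp\|\le\eta\Lambda,\qquad\|\Pi^\perp M\Pi\|_F\le\eta\Lambda.\tag{12}$$

*Proof.* Take $k\ge32K/\eta$ and a $\delta$-net of the rank $k$ projections in operator norm, with $\delta\le1/(4k)$. Let $\Pi_0$ project onto $k$ leading eigenvectors of $M$, and let $\Pi$ be a nearest point of the net. Then $T_\Pi\ge T_{\Pi_0}-2k\delta\|M\|\ge T_{\Pi_0}/2$. By (3),
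$$P(T_{\Pi_0}\ge16K\Lambda)\le e^{Cm}2^{kp/2}e^{-2Km\Lambda}\le e^{-Km\Lambda}.$$
Off this event, $\|M\|\le16K\Lambda$ and $\|\Pi_0^\perp M\Pi_0^\perp\|\le\eta\Lambda/2$. Also $\Pi_0^\perp M\Pi_0=0$. Replacing $\Pi_0$ by $\Pi$ increases the two norms in (12) by at most $2\delta\|M\|$ and $2\sqrt k\,\delta\|M\|$. Take $\delta$ small. ∎

The next lemma constructs the change of measure for the lower bounds.

**Lemma 4.** *Let $h,s\ge0$, $x=h+s\to\infty$, $x=o(p)$ and $p=o(n^2)$. Assume that*

- *either $h=0$, or $h\asymp x$ and $x=o(n)$;*
- *either $s=0$, or $s\asymp x$ and $nx/p\to\infty$.*

*Then there is a law $Q$ of $(u_1,\dots,u_p)$ with $H(Q\,|\,P)\le(1+o(1))\{h^2/2+\sqrt{nps/2}\}$, under which*
$$2F_n(x/p)\ge(1-o_Q(1))x^2,\qquad\sum_{i<j}y_{ij}^2=(3+o_Q(1))N.$$

*Proof.* We use (2), and keep $(a_i)$ and $(w_i)$ independent of each other under $Q$.

*The common factor.* If $s=0$, take $\Pi=0$ and $\rho=0$. Otherwise take $\Pi=ee^T$ and $\rho=\sqrt{2s/(mp)}$, so that $m\rho\to\infty$ and $m\rho^2\to0$. Condition each $\alpha_i=\langle u_i,e\rangle$ on the event in (5). The entropy cost is $(1+o(1))\sqrt{nps/2}$.

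*The remaining coordinates.* Define $A_j$ and $D'_j$ as in Lemma 1, with all weights equal to one. We arrange that
$$D'_p=hp+o_Q(xp).\tag{13}$$
If $h=0$, leave the $w_i$ uniform. Then (13) holds because $D'_p$ has mean zero and variance $O(p^2)$.

If $h>0$, put $\lambda=h/p$. Let $j^*$ be the first $j$ with $\|A_j\|>100(1+p/n)$ or $|D'_j|>2xp$. For $j<j^*$, let $w_{j+1}=g/|g|$, where, given the past,
$$g\sim N(0,\Sigma),\qquad\Sigma=I+2\lambda A_j.$$
Later vectors are uniform. Uniformly for $j<j^*$ we have $\|\Sigma-I\|=o(1)$ and, by (9), $\|A_j\|_F^2=j+o(p)$. Step $j+1$ costs at most $H(N(0,\Sigma)\,|\,N(0,I))=(1+o(1))\lambda^2\|A_j\|_F^2$. The total cost is at most $(1+o(1))h^2/2$.

By Gaussian integration by parts, the conditional mean of $D'_{j+1}-D'_j$ is
$$2\lambda\|A_j\|_F^2\,E\frac q{|g|^2}-2q\,E\frac{\langle g,\Sigma A_jg\rangle}{|g|^4}=2\lambda j+o(x).$$
Indeed, $\langle g,\Sigma A_jg\rangle$ has $L^2$ norm $O(x+\sqrt p)=o(n)$. The conditional second moment of the increment is $O(p+x^2)$. By Doob's inequality,
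$$D'_j=\lambda j^2+o_Q(xp)\quad\text{uniformly for }j\le\min(j^*,p).$$
So, with probability tending to one, the second stopping condition is not met.

For each unit vector $e'$, the conditional law of $\langle w_{j+1},e'\rangle^2$ is stochastically dominated by that of twice the same quantity for a uniform vector. The proof of (4) therefore gives $\|\sum_iw_iw_i^T\|\le100(1+p/n)$ with $Q$-probability tending to one. On that event the first stopping condition is not met either. This proves (13).

*The statistic.* Expanding the squares gives
$$D+N\ge Nm\rho^2+2m\sum_{i<j}\alpha_i\alpha_jc_ic_j\langle w_i,w_j\rangle+(1-2\rho)^2(D'_p+N).$$
The signs of the $\alpha_i$ are independent and symmetric, so the middle term has second moment $O(Nm\rho^2)=O(xp)$. Also $Nm\rho^2=s(p-1)$ and $N\rho=o(xp)$. Hence $D\ge(1-o_Q(1))xp$.

Since $H(Q\,|\,P)=o(\nu_n)$, (6) and (11) show that averages of bounded Lipschitz functions of the $z_{ij}$ keep their normal limits under $Q$. The domination above gives $E_Qz_{ij}^8\le C$. By truncation, $N^{-1}\sum y_{ij}^2\to3$ and $N^{-1}\sum(y_{ij}-1)^2\to2$ in $Q$-probability. Finally, with $\lambda_0=x/p$,
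$$2F_n(\lambda_0)\ge2\lambda_0D-\frac{\lambda_0^2}{1-\lambda_0}\sum_{i<j}(y_{ij}-1)^2\ge(1-o_Q(1))x^2.\qquad∎$$

**Proof of Theorem 1.** We have $I_n(x)=o(\nu_n)$, $t^*_{np}=(1+o(1))D/p$, and $I_n(x)\le I_n(ax)\le a^2I_n(x)$ for $a\ge1$. By Lemma 2, it suffices to bound $P(\ell_n\ge(1-\varepsilon)x^2)$ from below and $P(D\ge xp)$ from above, in each case by $\exp\{-(1+o(1))I_n(x)\}$.

*Lower bound.* Let $s_n$ attain $I_n(x)$ and assume $s_n/x\to\sigma$. Put $s=\sigma x$ and $h=x-s$. Then
$$h^2/2+\sqrt{nps/2}\le(1+o(1))I_n(x),\qquad I_n(x)\le\min\{x^2/2,\sqrt{npx/2}\}.$$
If $\sigma<1$, these inequalities force $x^3=O(np)$, so $x=o(n)$. If $\sigma>0$, they force $x^3\ge cnp$, so $nx/p\to\infty$. Lemma 4 and (6) now give the bound.

*Upper bound when $x^3=o(np)$.* Take $\lambda=x/p$ and $L=40(1+p/m)+16x^2/m$. Then $\lambda L\to0$ and $x=o(n)$. By (4) and (8),
$$P(D\ge xp)\le e^{-x^2}+e^{-(1+o(1))x^2/2}.$$
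This suffices, because $I_n(x)\le x^2/2$.

*Upper bound when $x^3\ge cnp$.* Put
$$\Lambda=\sqrt{2xp/m},\qquad S=m\Lambda/2,\qquad I=\min_{0\le b\le1}\{b^2x^2/2+S\sqrt{1-b}\}.$$
Then $I\sim I_n(x)$ and $cS\le I\le S$. From $x=o(p)$ we get $\Lambda\to\infty$, and from $p=o(n^2)$ we get $nx/p\to\infty$. Thus $m+p=o(S)$.

Apply Lemma 3 with $K=1$ and $\eta<1/8$. Fix $\Pi$ in the family, and use the notation of (2) and Lemma 1, so that $B=\Pi^\perp M\Pi^\perp$. On the event (12),
$$p+\frac2m(D+N)=\|M\|_F^2\le T_\Pi^2+2\eta^2\Lambda^2+p+\frac2q(D'+N).$$
Put $b=(1-T_\Pi^2/\Lambda^2-3\eta^2)_+$ and $a=bxp$. Since $N/m=o(xp)$, the conditions $D\ge xp$ and $b>0$ imply $D'\ge a$.

Condition on $(a_i)$ and apply (8) with $L=\eta\Lambda$ and $\lambda=\min(bx/p,\,2/\Lambda)$. Here $2\lambda L\le4\eta$, $\lambda^2N\le\lambda a/2$ and $\lambda^2pa/q=O(p)$. So the conditional probability that both (12) and $D\ge xp$ hold is at most
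$$\exp\{-\gamma\lambda a/2+Cp\},\qquad\gamma=2-(1-4\eta)^{-1}\in(0,1).$$
This bound is trivial when $b=0$. Since $b+\sqrt{1-b}\ge1$ and $I\le S$,
$$\frac{\lambda a}2=\min\Big(\frac{b^2x^2}2,\,bS\Big)\ge I-S\sqrt{1-b}\ge I-2\eta S-\frac{mT_\Pi}2.$$
Take expectations using (3), and sum over $\Pi$. This yields
$$P(D\ge xp)\le e^{-2S}+\exp\{-\gamma(I-2\eta S)+o(S)\}.$$
Let $\eta\downarrow0$. ∎

The last lemma shows that equal loadings on the common factor are optimal. Its proof uses the moment argument of Karlin, Proschan and Barlow [10].

**Lemma 5.** *Let $g\ge0$ be nondecreasing and log-concave on $(0,\infty)$, of polynomial growth, and not identically zero. Then $G(v)=Eg((\sqrt v+Z)^2)$ is nondecreasing and log-concave on $[0,\infty)$. For $0<\lambda<1$, the function $v\mapsto Ef_\lambda(\sqrt v+Z)$ is nondecreasing and concave.*

*Proof.* Monotonicity follows from stochastic ordering. Put $\varphi(y)=g(y)e^{-y/2}$ and $m_a=\Gamma(a)^{-1}\int_0^\infty y^{a-1}\varphi(y)\,dy$ for $a>0$. Choose $\alpha,\varrho>0$ so that $\Delta=\varphi-\alpha e^{-\varrho y}$ is orthogonal to $y^{a-1}$ and $y^a$.

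The set $\{\Delta>0\}$ is an interval. If it is empty or unbounded, orthogonality forces $\Delta=0$ almost everywhere. Otherwise, with endpoints $y_1,y_2$, we have $\int y^{a-1}(y-y_1)(y-y_2)\Delta\,dy\le0$. In both cases $m_{a+2}\le\alpha\varrho^{-a-2}=m_{a+1}^2/m_a$.

Thus $b_k=Eg(\chi^2_{2k+1})=2^{-k-1/2}m_{k+1/2}$ has nonincreasing ratios $b_{k+1}/b_k$. Now $e^vG(2v)=\sum_kb_kv^k/k!$. Its logarithmic derivative is the mean of $b_{k+1}/b_k$ under weights proportional to $b_kv^k/k!$. These weights increase stochastically with $v$, so the derivative is nonincreasing.

For the last assertion take $g(y)=(1-\lambda+\lambda y)^\beta$ and let $\beta\downarrow0$ in $\beta^{-1}\log G$. ∎

**Proof of Theorem 2(i).** Put $\Lambda=p/\sqrt m$ and $S=p\sqrt m$. Then $m+p=o(S)$.

*Lower bound.* Let $\theta>\Psi^{-1}(t)$, and choose $\lambda<1$ with $Ef_\lambda(\theta+Z)>t$. Condition every $u_i$ on the event in (5) with $\rho=\theta/\sqrt m$. This has probability $e^{-(1+o(1))\theta S/2}$. Conditionally, the $u_i$ are i.i.d., $y_{12}$ converges in law to $(\theta+Z)^2$, and $Ef_\lambda(z_{12})^2$ is bounded. Chebyshev's inequality gives $F_n(\lambda)/N\to Ef_\lambda(\theta+Z)>t$ in conditional probability.

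*Upper bound.* Let $0<\theta<\Psi^{-1}(t)$. Choose $\varepsilon>0$ with $\Psi(\theta)+2\varepsilon-2\log(1-\varepsilon)<t$, and let $\mathcal F$ be the set of multiples of $\varepsilon/2$ in $(0,1)$.

For each $\lambda\in[0,1]$, some $\lambda'\in\mathcal F$ satisfies $\lambda'\ge(1-\varepsilon)\lambda$ and $1-\lambda'\ge(1-\varepsilon)(1-\lambda)$. For $\lambda>1$ we have $f_\lambda\le f_1+\log\lambda$. If $\min y_{ij}\le\varepsilon$, only $\lambda<(1-\varepsilon)^{-1}$ can contribute to $\ell_n$, and so
$$\frac{\ell_n}{2N}\le\max_{\lambda\in\mathcal F}\frac{F_n(\lambda)}N-2\log(1-\varepsilon).\tag{14}$$

Apply Lemma 3 with $K=\theta$ and a small $\eta$, and fix $\Pi$. By (3), $P(T_\Pi>\theta\Lambda)\le e^{-(1+o(1))\theta S/2}$. Condition on $(a_i)$ with $T_\Pi\le\theta\Lambda$, and put $W_{ij}=\sqrt m\langle a_i,a_j\rangle$. Then
$$\frac1N\sum_{i<j}W_{ij}^2\le\frac{mT_\Pi^2}{2N}\le\theta^2+o(1),\qquad\frac1N\sum_{i<j}(1-c_ic_j)\le\frac{2T_\Pi}p\to0.$$
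For Lipschitz $\psi$, the conditional mean of $N^{-1}\sum\psi(z_{ij})$ is therefore $N^{-1}\sum E\psi(W_{ij}+Z)+o(1)$, uniformly in $(a_i)$.

For $\psi=f_\lambda$ with $\lambda\in\mathcal F$, this mean is at most $\Psi(\theta)+o(1)$ by Lemma 5. For $\psi(z)=(\sqrt\varepsilon-|z|)_+$, it exceeds a positive constant depending only on $\theta$ and $\varepsilon$, because at least half of the $W_{ij}^2$ are below $3\theta^2$.

Apply (7) to these finitely many functions and their negatives, with $L=\eta\Lambda$. On (12), outside conditional probability $Ce^{-cS/\eta}$ with $c$ independent of $\eta$, we get $\min y_{ij}\le\varepsilon$ and $\max_{\mathcal F}F_n/N\le\Psi(\theta)+2\varepsilon$. Then (14) gives $\ell_n<2Nt$.

Choose $\eta$ with $c/\eta>\theta$ and sum over $\Pi$. We obtain $P(\ell_n\ge2Nt)\le e^{-(1+o(1))\theta S/2}$. Let $\theta\to\Psi^{-1}(t)$ in both bounds. ∎

**Proof of Theorem 2(ii).** Let $\mathbf Z$ be the symmetric matrix with entries $z_{ij}$ and zero diagonal. Let $\omega_1,\dots,\omega_p$ be the eigenvalues of $\mathbf Z/p$, and put $\kappa_n=p/\sqrt m$. By [13, Section 5.1], the density of $(z_{ij})_{i<j}$ is
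$$m^{-N/2}\prod_{j=1}^{p-1}\frac{\Gamma(m/2)}{\pi^{j/2}\Gamma((m-j)/2)}\;\det(I+\mathbf Z/\sqrt m)^{(m-p-1)/2}$$
on the set where $I+\mathbf Z/\sqrt m$ is positive definite. Since $\sum\omega_i=0$ and $p=o(m)$, this equals
$$(2\pi)^{-N/2}\exp\Big\{o(N)-(1+o(1))N\sum_iV_{\kappa_n}(\omega_i)\Big\},\tag{15}$$
with nonrandom error terms.

*Lower bound.* Take $\mu$ admissible in $J_\kappa(t)$, with mean $\theta$ and finite relative entropy. Let the $z_{ij}$ be i.i.d. with law $\mu$ under $Q$. Then $Q(\ell_n\ge2Nt)\to1$.

Also $\|\mathbf Z-E_Q\mathbf Z\|=o_Q(p)$. To see this, split each centred entry into a bounded centred part and a part of small variance. For the first matrix the expected trace of the fourth power is $O(p^3)$. The second is controlled by its Frobenius norm.

Hence one $\omega_i$ tends to $\theta$, the others tend uniformly to zero, and $\sum\omega_i^2\to\int z^2d\mu$. It follows that $\sum V_{\kappa_n}(\omega_i)\to V_\kappa(\theta)+\frac12\operatorname{Var}(\mu)$. By (15) and the law of large numbers,
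$$N^{-1}\log\frac{dP}{dQ}\to-H(\mu\,|\,N(\theta,1))-V_\kappa(\theta)$$
in $Q$-probability. This proves the lower bound.

*Upper bound: a product bound for the density.* Apply (4) and (8) with $L=80K$, $\lambda=1/(4L)$ and $a=(K^2-1)N$. For large $K$ they give $P(\|\mathbf Z\|_F>Kp)\le e^{-cKN}$, with $c$ independent of $K$. So we may restrict to $\|\mathbf Z\|_F\le Kp$.

Let $W_0$ be the part of the spectral decomposition of $\mathbf Z$ with $|\omega_i|>p^{-1/4}$. Its rank is at most $K^2\sqrt p$. Thus $W_0$ lies within Frobenius distance one of a symmetric matrix $W$ from a nonrandom set of size $\exp\{O(p^{3/2}\log p)\}=e^{o(N)}$.

If $\ell_n\ge2Nt$, then $F_n(\lambda')\ge Nt$ for some finite $\lambda'$. Divide the range of $\lambda'/(1+\lambda')$ into $p$ equal cells. It suffices to bound the probability for the most likely pair of a matrix $W$ and a cell. Along a subsequence, $\|W\|_F/p\to\theta$, and the values of $\lambda'$ in the cell converge uniformly to some $\lambda\in[0,\infty]$.

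We have $V_\kappa(\omega)\ge V_\kappa(|\omega|)$. Also $v\mapsto V_\kappa(\sqrt v)$ is concave and vanishes at zero, so it is subadditive. Therefore (15) is at most
$$(2\pi)^{-N/2}\exp\{-\tfrac14\|\mathbf Z-W_0\|_F^2-NV_\kappa(\theta)+o(N)\}.$$
For any fixed real $b$, orthogonality gives $\|\mathbf Z-W_0\|_F^2=\|\mathbf Z-bW_0\|_F^2-(b-1)^2\|W_0\|_F^2$. Replace $W_0$ by $W$ and drop the diagonal terms from the first norm on the right. The density is then at most
$$\exp\Big\{N\Big(\frac{(b-1)^2\theta^2}2-V_\kappa(\theta)+o(1)\Big)\Big\}\prod_{i<j}\Phi'(z_{ij}-bW_{ij}).\tag{16}$$

*Upper bound: the case $\lambda<\infty$.* Fix $\beta,\varepsilon>0$ and put $g(y)=(1-\lambda+\varepsilon+(\lambda+\varepsilon)y)_+^\beta$. On our event, $\prod g(y_{ij})\ge e^{\beta Nt}$. Integrate this inequality against (16). By Lemma 5,
$$N^{-1}\sum_{i<j}\log G(b^2W_{ij}^2)\le\log G(b^2\theta^2)+o(1).$$
Let $\varepsilon\downarrow0$ and put $\xi=(b-1)\theta$. The upper limit of $N^{-1}$ times the log-probability is at most
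$$-V_\kappa(\theta)-\beta t+\log Ee^{\xi Z+\beta f_\lambda(\theta+Z)}.\tag{17}$$
Let $\phi(\beta)$ be the minimum of the last term over $\xi\in\mathbb R$. This minimum is available in (17): every $\xi$ occurs if $\theta>0$, and $\xi=0$ is the minimizer if $\theta=0$. If $\lambda=0$, letting $\beta\to\infty$ finishes the proof.

If $\lambda>0$, let $\mu_\beta$ be the law of $\theta+Z$ tilted by $e^{\xi Z+\beta f_\lambda(\theta+Z)}$ at the minimizing $\xi$. It has mean $\theta$. The function $\phi$ is convex and continuously differentiable on $(0,\infty)$, with
$$\phi'(\beta)=\int f_\lambda\,d\mu_\beta,\qquad H(\mu_\beta\,|\,N(\theta,1))=\beta\phi'(\beta)-\phi(\beta).$$
For every $\mu$ with mean $\theta$ we have $\phi(\beta)\ge\beta\int f_\lambda\,d\mu-H(\mu\,|\,N(\theta,1))$. Taking $\mu$ uniform on $\{R\le|z-\theta|\le R+1\}$ with $R$ large shows that $\phi'(\beta)\to\infty$ as $\beta\to\infty$.

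Put $\beta_*=\inf\{\beta>0:\phi'(\beta)>t\}$. For $\beta>\beta_*$ the measure $\mu_\beta$ is admissible in $J_\kappa(t)$, so
$$V_\kappa(\theta)+\beta t-\phi(\beta)\ge J_\kappa(t)-\beta(\phi'(\beta)-t).$$
The last term tends to zero as $\beta\downarrow\beta_*$. With (17), this gives the bound.

*Upper bound: the case $\lambda=\infty$.* For every $\varepsilon>0$, our event eventually forces all $y_{ij}>1-\varepsilon$. Repeat the argument with $g(y)=I(y>1-\varepsilon)$. The bound becomes
$$-V_\kappa(\theta)+\min_\xi\log E\{e^{\xi Z}I(|\theta+Z|\ge1)\}=-V_\kappa(\theta)-H(\mu\,|\,N(\theta,1)),$$
where the tilted law $\mu$ has mean $\theta$ and is carried by $\{|z|>1\}$. Since $\mathcal L(\mu)=\infty$, this is at most $-J_\kappa(t)$. ∎

**Proof of Theorem 3.** *Lower bound.* Fix $s,\varepsilon>0$ and put $h^2=(1+\varepsilon)vp/(1+2s^2/3)$. Apply Lemma 4 to $u_1,\dots,u_{p-1}$, with this $h$ and no common factor. Then draw $u_p$ conditioned as in (5), with $e=u_1$ and $\rho=sp/m$. The total entropy is at most $(1+o(1))(h^2+sp)/2$.

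The last row lowers $F_n(h/(p-1))$ by at most $O(h)$, and $y_{1p}\ge sp$. Hence $\ell_n\ge(1-o_Q(1))h^2$ and $\sum y_{ij}^2\ge(3-o_Q(1))N+s^2p^2$. So $Q(\bar\ell_n\ge vp)\to1$. Apply (6), let $\varepsilon\downarrow0$, and optimize over $s$.

*Upper bound.* Events of probability $O(e^{-vp})$ may be discarded. Fix $\varepsilon\in(0,0.1)$ and let $\mathcal G=\{\|M\|\le1+\varepsilon\}$. Write $u_i=g_i/|g_i|$ with $g_i$ standard normal. The norm of the matrix $(g_1,\dots,g_p)$ exceeds $\sqrt m+\sqrt p+a$ with probability at most $e^{-a^2/2}$ [6]. Together with concentration of the $|g_i|$, this gives $P(\mathcal G^c)\le e^{-cn}$.

Condition on $u_1,\dots,u_{j-1}$, and suppose $\|\sum_{i<j}u_iu_i^T\|\le1+\varepsilon$. Since $E(g_j\,|\,u_j)=u_jE|g_j|$, the row $(z_{ij})_{i<j}$ is a conditional expectation of a centred normal vector with covariance at most $(1+\varepsilon)^2I$. By Jensen's inequality, for convex $\psi$,
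$$E\Big(\exp\sum_{i<j}\psi(z_{ij})\,\Big|\,u_1,\dots,u_{j-1}\Big)\le\big(Ee^{\psi((1+\varepsilon)Z)}\big)^{j-1},\tag{18}$$
where the sum is over $i$ only.

We first control the entries $y_{ij}\le\delta p$. Let $\chi(y)=(y-K)_+^2$ for $y\le\delta p$, continued beyond that point along its tangent. The function $\psi(z)=\chi(z^2)/(8\delta p)$ is convex and at most $z^2/4$. Since $e^\psi\le1+\psi e^\psi$, the expectation on the right of (18) is at most $1+C_K/(8\delta p)$, where $C_K$ does not depend on $\delta$ and tends to zero as $K\to\infty$. Therefore
$$P\Big(\sum_{i<j}\chi(y_{ij})\ge\varepsilon N,\ \mathcal G\Big)\le\exp\Big\{-\frac{(\varepsilon-C_K)N}{8\delta p}\Big\}\le e^{-vp},$$
on choosing $K$ large and then $\delta$ small.

Put $U=p^{-1}\sum y_{ij}I(y_{ij}>\delta p)$. Using $y^2\le\min(y,2K)^2+4(y-K)_+^2$ and (11), we may now assume
$$\sum_{i<j}y_{ij}^2\le(3+5\varepsilon)N+U^2p^2.\tag{19}$$

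For the large entries, put $b=(1+2\varepsilon)^{-2}$ and $\psi_1(z)=\frac b2(z^2-\sqrt p)_+$. Then $Ee^{\psi_1((1+\varepsilon)Z)}=1+o(p^{-2})$. The entries above $\delta p$ contribute at least $(1-o(1))bUp/2$ to $\sum\psi_1(z_{ij})$. By (18) we may assume $U\le4v$. These entries then lie in a set $\mathcal R$ of at most $4v/\delta$ rows $j$, for which there are $e^{o(p)}$ choices.

Fix $\mathcal R$ and $0<\lambda=O(p^{-1/2})$. For rows in $\mathcal R$, use (18) with $\psi(z)=\lambda(z^2-1)+\psi_1(z)$. Each contributes a factor $e^{O(\lambda p)}$. For the other rows use (10), noting that $\|A_j\|_F^2\le(1+\varepsilon)j$ under the same norm bound. We get
$$E\Big\{I(\mathcal G)\exp\Big(\lambda D+\sum_{j\in\mathcal R}\sum_{i=1}^{j-1}\psi_1(z_{ij})\Big)\Big\}\le\exp\{(1+\varepsilon)\lambda^2N+o(p)\}.\tag{20}$$

Cover $[0,4v]$ by finitely many intervals $[s,s+\varepsilon]$ with $s\ge0$. If $U$ lies in such an interval and $\bar\ell_n\ge vp$, then (19) gives
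$$\ell_n\ge h^2:=\frac{vp}{1+2\varepsilon+2(s+\varepsilon)^2/3}.$$
By Lemma 2 we may assume $D\ge(1-\varepsilon)hp$. Apply (20) with $\lambda=h/p$ and sum over $\mathcal R$. The probability of this case is at most
$$\exp\{-(1-3\varepsilon)h^2/2-bsp/2+o(p)\}.$$
Sum over the intervals and let $\varepsilon\downarrow0$. ∎

**Proof of the Corollary.** We have $I_n(x)=x^2/2$ exactly when
$$x\le\min_{s>0}\Big\{\frac s2+\sqrt{\frac{np}{2s}}\Big\}=x_c.$$
Moreover, $I_n(x)/x^2$ is a continuous nonincreasing function of $x/x_c$ alone. Theorem 1 therefore gives (a) for $x=o(p)$, and the first half of (b). If $x\asymp p$ in (a), then $x/x_c\to\infty$, and Theorem 2(i) gives an exponent $O(p\sqrt n)=o(x^2)$.

Taking $\mu$ to be the law of $Z$ given $|Z|>1$ shows that $J_\kappa(t)\le-\log P(|Z|>1)<1.15$. This completes (b).

Finally, the minimum in Theorem 3 equals $v$ exactly when $v\le\min_{s>0}\{s+3/(2s)\}=\sqrt6$. ∎
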